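# A noise-induced transition for slow learners in the optional public good game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logit learning in the public good game with loners, for group size $N\ge3$, multiplication factor $r<N$ and loner payoff $0<\sigma<r-1$. The population is infinite, groups are redrawn in every round, all players start from the same fully mixed strategy, and each learns from her own groups only. Sampling noise then spreads the players' scores, and this spread acts back on aggregate play. For perfect memory and every sufficiently small learning rate we determine the long-run outcome on both sides of the threshold $r=1+2\sigma$, which depends neither on the group size nor on the batch size. Above it, aggregate play converges to the mixed Nash equilibrium, although this point repels noise-free learning. Below it, if a lone participant may play and the start is not the equilibrium, the whole population cycles for ever and mean scores grow like $t^{2/3}$. The time-averaged fraction of cooperators then tends to $\sigma N/[r(N-1)]$, whereas its equilibrium value is at most $r/N$. Both effects persist in explicit ranges of weak memory loss.

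## I. INTRODUCTION

Voluntary participation is one of the simplest mechanisms for maintaining cooperation. Cooperators are displaced by defectors, defectors by loners, and loners by cooperators. Hauert, De Monte, Hofbauer and Sigmund showed that the corresponding replicator dynamics has a constant of motion, so that the three strategies oscillate indefinitely [1,2]. Oscillations have also been seen in the laboratory [3]. Closed orbits are fragile, however. The replicator equation does not tell us whether the cycles of people who learn from experience die out or grow.

Learning has its own source of noise, since a player sees only the moves that were actually made. Galla showed that this noise can sustain cycles in two-player games [4]. Bladon and Galla extended the analysis to the public good game with loners, in fixed groups and on small networks [5]. They computed the spectrum of fluctuations about a stable deterministic fixed point, and called for a closer comparison of stochastic learning with evolution in populations. In their expansion the deterministic dynamics fixes the phase diagram and the noise adds fluctuations. This leaves open whether intrinsic noise can change the outcome of learning in this game, especially in the large, randomly matched populations for which it was designed.

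Learning in such populations has been studied from several directions. Hopkins aggregated fictitious play over heterogeneous players [6]. Fudenberg and Takahashi gave conditions under which private experience in stochastic fictitious play can be ignored asymptotically [7]. Kinetic equations for the distribution of scores appear in [8] and, for a market entry game with two actions, in [9]. Osawa combined fresh finite samples with logit choice and obtained a Gaussian–Gumbel choice rule [10]. A rule of this type also arises below, with a covariance built up by past play. Masuda found that imposed differences in adaptation rates damp evolutionary oscillations [11]. That noise can create or remove oscillations in mean-field systems goes back to Scheutzow [12]. To our knowledge the long-run outcome of stochastic learning in the optional public good game has not been determined.

Here we show that, for slow learners in an infinite population, intrinsic noise selects between two different outcomes, with the exact threshold $r=1+2\sigma$. Noise-free learning has no such threshold. The results concern the discrete stochastic learning rule itself, including updating after every round. They cover infinite times and do not require a start near equilibrium.

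The mechanism is easiest to see on a large cycle. Cooperation replaces abstention at rate $r-1-\sigma$, and during this changeover players collect conflicting evidence about the value of defecting. Abstention replaces defection at rate $\sigma$, and then they collect conflicting evidence about the value of cooperating. The slower changeover produces more disagreement. Disagreement about defection amplifies the cycle, and disagreement about cooperation damps it.

Section II defines the model and states the theorems. Section III treats deterministic learning, and Sec. IV computes the effect of a small spread of scores. The convergent and oscillating phases are analysed in Secs. V and VI. Section VII derives the model from finite networks, and Sec. VIII lists what remains open.

## II. MODEL AND DEFINITIONS

### A. Public good game

A player meets $N-1$ others, of whom $n_C$ cooperate, $n_D$ defect and the rest abstain. With $k=n_C+n_D$ and unit cost, her three actions pay
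$$
\pi_C=-1+r\frac{n_C+1}{k+1},\qquad \pi_D=r\frac{n_C}{k+1},\qquad \pi_L=\sigma. \tag{1}
$$
Throughout, $N\ge3$, $r<N$ and $0<\sigma<r-1$. There are two conventions for $k=0$.

- **Rule I** [5]: Eq. (1) also applies to a lone participant.
- **Rule II** [1,2]: all three actions pay $\sigma$ when $k=0$. For this rule we always assume $r>2$, so that an interior equilibrium exists.

We write
$$
\gamma=r-1,\qquad \alpha=\gamma-\sigma,\qquad \theta=\sigma/\gamma .
$$
The conditions $r<1+2\sigma$, $\alpha<\sigma$ and $\theta>1/2$ are equivalent.

### B. Reinforcement learning in a population

We use the learning rule of [4,5]. A player holds scores $q_j$ and chooses action $j$ with probability proportional to $e^{\beta q_j}$. After a batch of $\Omega$ rounds she multiplies $q_j$ by $1-\lambda$ and adds the average payoff that $j$ would have earned in those rounds. Here $\beta$ is the learning rate and $\lambda$ the memory loss. Time is counted in batches.

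Only $Y=(a,b)=\beta(q_C-q_L,\,q_D-q_L)$ matters. The mixed strategy is
$$
X(Y)=\frac{(e^a,e^b,1)}{1+e^a+e^b}.
$$
In an infinite population with fresh opponents in each round,
$$
Y_{t+1}=(1-\lambda)Y_t+\beta\xi_t,\qquad x_t=\mathbb E\,X(Y_t). \tag{2}
$$
The vector $\xi_t$ is independent of the past. It is the average of $\Omega$ independent copies of $(\pi_C-\pi_L,\pi_D-\pi_L)$, with opponents drawn independently from $x_t$. All players start from the same interior strategy $x_0$. Deterministic learning, $\Omega=\infty$, replaces $\xi_t$ by its mean.

### C. Drift and noise

We mostly use the coordinates
$$
u=a-b,\qquad v=\theta a+(1-\theta)b,
$$
so that $a=v+(1-\theta)u$ and $b=v-\theta u$. In these coordinates one round contributes
$$
\Big(\gamma\chi-\frac{rk}{k+1},\ \ r\,\frac{n_C-\theta k}{k+1}\Big), \tag{3}
$$
where $\chi=1$ under rule I and $\chi=\mathbf 1_{k>0}$ under rule II. Put $P=x_C+x_D$, $Q=x_C-\theta P$ and
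$$
K(P)=\mathbb E\frac{rk}{k+1}=\frac rN\sum_{j=1}^{N-1}\big[1-(1-P)^j\big],\qquad Z(P)=\mathbb E\chi,\qquad W(P)=\frac{K(P)}{PZ(P)}.
$$
Since $\mathbb E[n_C-\theta k\mid k]=kQ/P$, the mean of $\xi_t$ is
$$
\bar\xi(x)=Z(P)\,\big(\gamma-PW(P),\ W(P)Q\big). \tag{4}
$$

On $(0,1)$ we have
$$
W'<0,\qquad (PW)'>0. \tag{5}
$$
The first inequality holds because $K/P$ is a positive combination of $(1-P)^j$, $0\le j\le N-2$, and $Z$ is nondecreasing. The second is clear under rule I. Under rule II it follows by differentiating the ratios $[1-(1-P)^j]/[1-(1-P)^{N-1}]$.

The function $PW$ starts at $0$ under rule I and at $r/2<\gamma$ under rule II. It ends at $K_1:=r-r/N>\gamma$. So there is a unique interior symmetric equilibrium,
$$
x^*=(\theta P^*,(1-\theta)P^*,1-P^*),\qquad P^*W(P^*)=\gamma .
$$
There $1/r\le\mathbb E[1/(k+1)]\le1/(NP^*)$, so $P^*\le r/N$. Under rule I there is no other symmetric equilibrium: on the three closed edges of the simplex, respectively, C beats L, D beats C and L beats D.

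Let $\nu(x)=1-\max_jx_j$. For $\Omega<\infty$ the covariance $\Sigma(x)$ of $\xi_t$ is polynomial in $x$ and positive definite in the interior. It vanishes at the vertices, so $\|\Sigma\|=O(\nu)$. Conditioning on $k$ in (3) gives
$$
\Sigma_{uv}=R(P)\,Q, \tag{6}
$$
where $R$ is a polynomial with $R(1)=0$. Under rule I, $\Sigma_{uu}$ equals
$$
V(P):=\frac{r^2}{\Omega}\operatorname{Var}\frac{k}{k+1},
$$
which is bounded above and below by positive multiples of $P(1-P)$.

We denote the mean of $Y_t$ by $m_t$, with components $\bar a,\bar b$ or $\bar u,\bar v$, and its covariance by $S_t$. We set
$$
s_t^2=\operatorname{tr}S_t,\qquad \ell_t=(1+s_t^2)^{1/2}.
$$
The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $c>0$ involve constants that may depend on the fixed parameters. They do not depend on $\beta$, $\lambda$ or $t$ unless we say so.

### D. Main results

In each theorem $N$, $r$, $\sigma$, a finite batch size $\Omega\ge1$ and an interior point $x_0$ are fixed first.

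**Theorem 1 (convergence).** *Let $r>1+2\sigma$, under either rule, and fix $\lambda_0\ge0$. For all sufficiently small $\beta>0$ and all $0\le\lambda\le\lambda_0\beta^2$,*
$$
x_t-x^*=O(t^{-1/2})\ \text{ as } t\to\infty\quad(\lambda=0),\qquad\quad \limsup_{t\to\infty}|x_t-x^*|\lesssim\sqrt\lambda\quad(\lambda>0).
$$

**Theorem 2 (growing cycles).** *Let $r<1+2\sigma$ under rule I, with $\lambda=0$ and $x_0\ne x^*$. For every sufficiently small $\beta>0$, the state $x_t$ approaches the boundary of the simplex. It passes ever closer to the vertices L, C and D, in this cyclic order. As $t\to\infty$,*
$$
|m_t|\asymp t^{2/3},\qquad s_t\asymp t^{1/3},
$$
*with constants that depend on $\beta$, and*
$$
\frac1t\sum_{\tau<t}x_\tau\ \longrightarrow\ \frac{(\sigma,\ r-1-\sigma,\ 1-r/N)}{r-r/N}. \tag{7}
$$

**Theorem 3 (large oscillations with memory loss).** *Let $r<1+2\sigma$ under rule I and $x_0\ne x^*$. Fix $3/2<\kappa<5/3$ and $\varepsilon>0$, and put $\lambda=\beta^\kappa$. For every sufficiently small $\beta>0$, the state $x_t$ does not converge, and $\min_jx_{j,t}<\varepsilon$ for all large $t$. Deterministic learning with the same parameters converges to a point within $O(\lambda/\beta)$ of $x^*$.*

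Under rule I with perfect memory, the long-run share of cooperators thus exceeds $\sigma/r$ below the threshold and is less than $r/(2N)$ above it. For slow learners in large groups, making the public good more productive can remove almost all cooperation. The parameters $r=1.8$, $\sigma=0.5$ of [5] lie on the oscillating side.

## III. RESULTS OF THE DETERMINISTIC ANALYSIS

Let $\varphi(y)=1/(1+e^{-y})$ and
$$
g(u)=\log\big(e^{(1-\theta)u}+e^{-\theta u}\big),\qquad w=v+g(u),\qquad p=\varphi(w).
$$
Then $g'=\varphi-\theta$. The function
$$
F=\log(1+e^a+e^b)=\log(1+e^w)
$$
has gradient $(F_u,F_v)=(pg',p)$. These two entries are the values of $Q$ and $P$ at the strategy $X$.

The replicator flow $\dot m=\bar\xi(X(m))$ takes the form
$$
\dot u=-Z(p)A'(w),\qquad \dot w=\gamma Z(p)g'(u),\qquad A'(w):=pW(p)-\gamma. \tag{8}
$$
Both $A$ and $g$ are strictly convex and grow linearly in both directions. The flow conserves
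$$
H=A(w)+\gamma g(u)=\Psi(F)-\gamma v,\qquad \Psi'(y)=W(1-e^{-y}). \tag{9}
$$
For rule II this is the conservation law of [2]. We normalise $\min H=0$. The minimum is at $m^*=X^{-1}(x^*)$, and each level $h>0$ is a closed orbit, with period $T(h)$.

At $m^*$ the linearised flow has eigenvalues $\pm i\omega$. For $\lambda=0$ the deterministic map therefore has multipliers of modulus $(1+\beta^2\omega^2)^{1/2}>1$, under either rule.

**Proposition 1.** *Consider deterministic learning under rule I.*

*(a) If $\lambda=0$ and $x_0\ne x^*$, then $\min_jx_{j,t}\to0$, for all admissible $r,\sigma$ and all $\beta>0$.*

*(b) If $\lambda=\beta^\kappa$ with $1<\kappa<2$ and $\beta$ is small, then $x_t$ converges to a point within $O(\lambda/\beta)$ of $x^*$.*

*Proof.* Under rule I the vector field is $(-H_v,H_u)$. The Hessian of $H$ in $(u,v)$ is positive definite, because $\Psi(F)$ is an increasing function of $w$ with positive second derivative and $g''>0$.

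(a) We use the convexity argument of [13]. Each step is tangent to a level curve, so it strictly increases $H$ unless it starts at $m^*$. If $H(m_t)$ stayed bounded, every limit point of $m_t$ would have to be $m^*$. This contradicts $H(m_t)\ge H(m_0)>0$.

(b) The implicit function theorem gives a fixed point $m_\lambda=m^*+O(\lambda/\beta)$. Let $\widetilde H$ be $H$ minus its tangent plane at $m_\lambda$. One step equals $\beta(-\widetilde H_v,\widetilde H_u)-\lambda(m-m_\lambda)$. On the uniformly compact set $\{\widetilde H\le\widetilde H(m_0)\}$ it lowers $\widetilde H$ by at least $(c\lambda-O(\beta^2))|m-m_\lambda|^2$. ∎

Under rule I the flow is divergence free, so the multipliers at a fixed point have squared modulus $(1-\lambda)^2+\beta^2\omega^2$, with $\omega$ evaluated there. For small $\beta$ the Hopf line found numerically in [5] is thus $\lambda\simeq\omega^2\beta^2/2$. None of this changes at $r=1+2\sigma$. What changes there is the following asymmetry.

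**Lemma 1.** *For $y>\min g$ let $u_-(y)<u_+(y)$ solve $g(u)=y$. Then $|g'(u_-)|-g'(u_+)$ has the sign of $2\theta-1$. So does the derivative of the midpoint $(u_++u_-)/2$.*

*Proof.* In terms of $f=\varphi(u)$ we have $g'=f-\theta$ and $dg/df=(f-\theta)/[f(1-f)]$. Let $\theta>1/2$ and $0<e<1-\theta$. Then $f(1-f)$ is smaller at $\theta+e$ than at $\theta-e$. By integration, $g$ is larger at $f=\theta+e$ than at $f=\theta-e$. Hence $g'(u_+)<|g'(u_-)|$. The case $\theta<1/2$ is symmetric. The midpoint has derivative $\frac12[1/g'(u_+)-1/|g'(u_-)|]$. ∎

## IV. EXPANSION IN THE SPREAD OF SCORES

From now on $\Omega<\infty$, $\beta$ is small and $\lambda\le\beta^{3/2}$.

### A. Basic estimates

The deviation $\delta_t=Y_t-m_t$ is a sum of independent centred vectors of size $O(\beta)$, and
$$
S_{t+1}=(1-\lambda)^2S_t+\beta^2\Sigma(x_t). \tag{10}
$$
In particular $s_t^2\lesssim\beta^2\min(t,1/\lambda)$. Taylor's formula gives $x_t=X(m_t)+O(s_t^2)$.

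We use two normal approximations for sums of independent centred terms with unit total covariance. Let $L_3$ be the sum of the third absolute moments. In one dimension, the $L^1$ distance between the distribution function of the sum and the normal one is at most $L_3$ [14]. In two dimensions, the probabilities of convex sets differ from their Gaussian values by $O(L_3)$ [15].

**Lemma 2.** *(a) $\mathbb E|\delta|^3\lesssim s^3+\beta s^2$ and $\mathbb E\,e^{c|\delta|/\ell}\lesssim1$.*

*(b) Each of the components $a,b,u$ of $\delta$ is within Wasserstein distance $O(\beta)$ of the centred Gaussian with the same variance.*

*(c) If the eigenvalues of $S_t$ have bounded ratio, replacing $\delta_t$ by a centred Gaussian with covariance $S_t$ changes $x_t$ by $O(\beta/\ell_t)$.*

*Proof.* The third absolute moments of the summands add up to $O(\beta s^2)$. Part (a) follows from the inequalities of Rosenthal and Bernstein, and (b) from [14].

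For (c) with $s\le1$, replace the summands one at a time by Gaussians. Since $X$ has bounded third derivatives, the error is $O(\beta s^2)$. For $s\ge1$, recall that $X_j$ is the probability that score $j$ is largest after independent Gumbel variables have been added. Given these variables the event is a convex set, and [15] gives the error $O(\beta/s)$. ∎

Put $\Phi_t=\mathbb EF(Y_t)$. We have $\mathbb E\nabla F(Y_t)=(Q,P)$ and, by (4), $(Q,P)\cdot\bar\xi=\gamma ZQ$. The Hessian of $F$ is nonnegative and is $O(1-X_j)$ for each $j$. Hence, for $\lambda=0$,
$$
\Phi_{t+1}-\Phi_t=\beta\gamma Z(P)Q+e_t,\qquad 0\le e_t\lesssim\beta^2\nu(x_t). \tag{11}
$$
Memory loss adds a term $O(\lambda(1+\Phi_t))$. Indeed, $Y\cdot\nabla F$ equals $F$ minus the entropy of $X(Y)$, and $Y\cdot\nabla X_j$ is bounded.

Since $P=1-\mathbb Ee^{-F}$, Jensen's inequality and Taylor's formula give
$$
0\le1-e^{-\Phi}-P\lesssim\min(1,s^2). \tag{12}
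$$

The coordinates $(u,v)$ are useful because the noise leaves them almost uncorrelated, even far from equilibrium.

**Lemma 3.** *Under rule I, and under rule II while $P$ has stayed bounded away from zero,*
$$
|S_{uv}(t)|\lesssim\beta+\beta^2\sum_{\tau<t}(1-\lambda)^{2(t-1-\tau)}\big[\beta+\min(1,s_\tau^2)\,|Q_\tau|\big].
$$

*Proof.* Let $\mathcal G'(y)=\gamma^{-1}(R/Z)(1-e^{-y})$. Because $R(1)=0$, the derivatives $\mathcal G'$ and $\mathcal G''$ are $O(e^{-y})$ on the relevant range, and $\mathcal G$ is bounded. Equations (6), (11) and (12) give
$$
\beta^2\Sigma_{uv}(x_\tau)=\beta\big[\mathcal G(\Phi_{\tau+1})-\mathcal G(\Phi_\tau)\big]+O\big(\beta^3+\beta\lambda+\beta^2\min(1,s_\tau^2)|Q_\tau|\big).
$$
Insert this in (10). The first term contributes $O(\beta)$ after summation by parts. The term $\beta\lambda$ also sums to $O(\beta)$. ∎

### B. One revolution

Define
$$
\mathcal H_t=\Psi(\Phi_t)-\gamma\bar v_t=H(m_t)+O(s_t^2),\qquad \Lambda=\log(1/\beta).
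$$
The error estimate is uniform under rule I, and holds for bounded $m_t$ and small $s_t$ under rule II. We find the change of $\mathcal H$ by averaging over an unperturbed orbit.

**Lemma 4.** *Fix $0<h_1<h_2$. Suppose that $h=H(m_t)\in[h_1,h_2]$ and $s_t^2\le\beta^{1/3}$, and put $t'=t+\lfloor T(h)/\beta\rfloor$. Between $t$ and $t'$ the mean follows the solution of (8) through $m_t$ up to $o(1)$, and*
$$
\mathcal H_{t'}-\mathcal H_t=\Gamma(h)\,S_{uu}+O\big(|S_{uv}|+s^3+\beta+\lambda/\beta\big), \tag{13}
$$
*where $S=S_t$. The function $\Gamma$ is continuous and has the sign of $2\theta-1$. The matrix $S_{t'}-(1-\lambda)^{2(t'-t)}S_t$ has $uu$-entry $\asymp\beta$ and trace $\asymp\beta$.*

*Under rule I with $\lambda=0$ one may take $h_2=\Lambda^3$. The error in (13) is then multiplied by a fixed power of $\Lambda$, the other statements hold uniformly, and $|\Gamma|\asymp1$ if $\theta\ne1/2$.*

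*Proof.* By (4), (9) and (11),
$$
\mathcal H_{\tau+1}-\mathcal H_\tau=\beta\gamma Z(P)Q\,\big[W(1-e^{-\Phi})-W(P)\big]+O(\beta^2+\lambda).
$$
Expanding about the mean and using Lemma 2(a), we get
$$
1-e^{-\Phi}-P=\tfrac12(1-p)p^2\big(g'^2S_{uu}+2g'S_{uv}+S_{vv}\big)+O(s^3+\beta s^2).
$$
With $\rho(w)=-\frac12W'(p)p^3(1-p)>0$ and $\dot w$ as in (8), it follows that
$$
\mathcal H_{\tau+1}-\mathcal H_\tau=-\beta\rho(w)\,\dot w\,\big(g'^2S_{uu}+2g'S_{uv}+S_{vv}\big)+O(\beta s^3+\beta^2+\lambda). \tag{14}
$$

During one period $S$ changes by $O(\beta)$. The mean obeys the Euler scheme for the flow with an error $O(\beta s_\tau^2+\lambda)$ per step. By Gronwall's inequality it stays within $O(s^2+\beta+\lambda/\beta)$ of the exact solution. We may therefore sum (14) along the closed orbit.

The term with $S_{vv}$ disappears because $\oint\rho(w)\,dw=0$. Since $w$ increases on the branch $u_+$ and decreases on $u_-$, the coefficient of $S_{uu}$ is
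$$
\Gamma(h)=\int\rho(w)\big[g'(u_-)^2-g'(u_+)^2\big]\,dw,\qquad \gamma g(u_\pm)=h-A(w).
$$
Lemma 1 gives its sign. The statement about $S_{t'}$ follows from (10) and positive definiteness of $\Sigma$.

Now take rule I and let $h$ be large. The errors in (14) are uniform, because $W$ is a polynomial and $F$ has bounded derivatives. The orbit has length $O(h)$ and speed $\asymp1$, so $T(h)\lesssim h$.

Where $|w|\le ch$ we have $|\dot w|\gtrsim1$, and where $|u|\le ch$ we have $|\dot u|\gtrsim1$. Each of $u,w$ is monotone on two arcs of the orbit. As $\nu\lesssim e^{-|u|}+e^{-|w|}$, the time integral of $\nu$ over a period is $O(1)$. The Jacobian of the vector field is $O(\nu)$, also within unit distance of the orbit. The Gronwall factor is therefore bounded, and the errors above grow only by powers of $T(h)\lesssim\Lambda^3$.

The same bound shows that the integral of $\|\Sigma\|$ over a period is $O(1)$. The integral of $V(p)$ is $\gtrsim\oint|dp|\gtrsim1$. Finally $\Gamma(h)\to(2\theta-1)\int_{\mathbb R}\rho$ as $h\to\infty$, by dominated convergence. ∎

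## V. THE CONVERGENT PHASE

With perfect memory the spread eventually becomes large, and the expansion of Sec. IV fails. We need a stability statement that holds for every size of the spread.

### A. Dynamics with frozen covariance

Rescale by $y=m/\ell$, $\zeta=1/\ell$ and $\tilde S=S/\ell^2$. Write $\mu=(\zeta,\tilde S)$ and $\tilde s^2=\operatorname{tr}\tilde S$. For fixed $c_0>0$ we let $\mu$ range over the compact set
$$
\mathcal K=\{\zeta\ge0,\ \ \zeta^2+\tilde s^2=1,\ \ \tilde S\ge c_0\tilde s^2\,\mathrm{Id}\}.
$$
With $G$ a standard Gaussian vector, define
$$
F_\mu(y)=\zeta\,\mathbb E\,F\big((y+\tilde S^{1/2}G)/\zeta\big).
$$
At $\zeta=0$ this is the Gaussian average of $\max(0,a,b)$.

The function $F_\mu(y)$ is smooth in $(y,\mu)$. For $\zeta>0$ this follows from the heat equation in $\tilde S$. Near $\zeta=0$ it follows from the Gumbel representation, since $\tilde S$ is then nondegenerate.

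The Hessian of $F_\mu$ is positive definite, and $F_\mu\ge\max(0,a,b)$. So there is a unique point $y_\mu$, smooth in $\mu$, with $\nabla F_\mu(y_\mu)=(0,P^*)$. It is a fixed point of the *frozen flow*
$$
\dot y=Z(P)\big(\gamma-PW(P),\,W(P)Q\big),\qquad (Q,P)=\nabla F_\mu(y). \tag{15}
$$
The Jacobian at $y_\mu$ has
$$
\det=Z^2W\,(PW)'\det\nabla^2F_\mu>0,\qquad \operatorname{tr}=-ZP^*W'\,\partial_u\partial_vF_\mu . \tag{16}
$$

**Lemma 5.** *Let $\theta\ne1/2$, and let $\mu\in\mathcal K$ have $\tilde S\ne0$ diagonal. Then the trace in (16) has the sign of $2\theta-1$, and its modulus is $\asymp\tilde s^4$.*

*Proof.* By (5) it suffices to study $\partial_u\partial_vF_\mu$. Put $g_\zeta(u)=\zeta g(u/\zeta)$, with $g_0(u)=\max((1-\theta)u,-\theta u)$. Let $U$ be the $u$-component of $y_\mu+\tilde S^{1/2}G$ and $\mathfrak n$ its Gaussian density.

The $v$-component is independent of $U$. Averaging over it, the probability of participating given $U$ is $\psi(g_\zeta(U))$. Here $\psi$ is a translate of the distribution function of a Gaussian plus $\zeta$ times an independent logistic variable. This function is log-concave. So $\psi'/\psi$ is positive and nonincreasing, and it tends to zero at $+\infty$.

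Change variables to $z=g_\zeta(u)$ on the two branches $u_\pm(z)$. With $B(z)=\mathfrak n(u_+(z))-\mathfrak n(u_-(z))$ we obtain
$$
0=\partial_uF_\mu=\int\psi B\,dz,\qquad \partial_u\partial_vF_\mu=\int\psi'B\,dz .
$$
Now $B(z)>0$ exactly when the midpoint $(u_++u_-)/2$ lies below $\mathbb EU$. Let $\theta>1/2$. The midpoint is then strictly increasing, by Lemma 1 if $\zeta>0$ and by inspection if $\zeta=0$. Since $\int\psi B=0$, the function $B$ changes sign exactly once, from positive to negative, at some $z_0$. The classical single-crossing argument gives
$$
\partial_u\partial_vF_\mu=\int\Big[\frac{\psi'}{\psi}(z)-\frac{\psi'}{\psi}(z_0)\Big]\psi B\,dz>0 .
$$
For $\theta<1/2$ the signs are reversed.

By compactness it remains to find the order as $s\to0$, where we may work in unscaled units. Let $u^*$ minimise $g$, and put $g^*=g(u^*)$ and $U_0=U-u^*$. The second and third derivatives of $g$ at $u^*$ are $g_2=\theta(1-\theta)$ and $g_3=g_2(1-2\theta)$. The condition $\mathbb E[\psi(g)g']=0$ gives
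$$
\mathbb EU_0=-\frac{g_3}{2g_2}S_{uu}+O(s^4).
$$
Subtract $(\psi'/\psi)(g^*)\,\mathbb E[\psi(g)g']=0$ from $\mathbb E[\psi'(g)g']$. Since $\psi\cdot(\psi'/\psi)'=-P^{*2}(1-P^*)+O(s^2)$ at $g^*$, the mixed derivative equals
$$
-P^{*2}(1-P^*)\,\mathbb E\big[(g-g^*)g'\big]+O(s^5).
$$
We have $(g-g^*)g'=\frac12g_2^2U_0^3+\frac5{12}g_2g_3U_0^4+O(|U_0|^5)$. Its expectation is $(-\frac34+\frac54)g_2g_3S_{uu}^2+O(s^5)$. The mixed derivative is therefore
$$
\tfrac12P^{*2}(1-P^*)\,\theta^2(1-\theta)^2(2\theta-1)\,S_{uu}^2+O(s^5).\qquad∎
$$

The damping vanishes as $\tilde s\to0$. The next lemma shows that its basin nevertheless has a uniform size.

**Lemma 6.** *Let $\theta<1/2$. There are $\eta>0$ and a function $\mathcal D(y,\mu)$ on the set*
$$
\mu\in\mathcal K,\qquad |\tilde S_{uv}|\le\eta\tilde s^4,\qquad |y-y_\mu|\le\eta, \tag{17}
$$
*with the following properties. It is Lipschitz in $(y,\mu)$, it satisfies $\mathcal D\asymp|y-y_\mu|$, and $\dot{\mathcal D}\le-c\tilde s^4\mathcal D$ along (15).*

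*Proof.* By Lemma 5 and smoothness, the trace is at most $-c\tilde s^4+O(|\tilde S_{uv}|)$.

First let $\tilde s$ be small, and use polar coordinates $(\varrho,\vartheta)$ about $y_\mu$. At $\tilde S=0$ the Jacobian has zero diagonal and positive determinant, so $\dot\vartheta\asymp1$ for small $\varrho$ and $\tilde s$. The return map to $\vartheta=0$ has the form $\varrho\mapsto\varrho\,e^{\Theta(\varrho,\tilde S)}$, with $\Theta$ smooth up to $\varrho=0$. All orbits are closed at $\tilde S=0$, so
$$
\Theta=\tilde S_{uu}\Theta_1(\varrho)+\tilde S_{uv}\Theta_2(\varrho)+\tilde S_{vv}\Theta_3(\varrho)+\Theta_4(\varrho,\tilde S),
$$
where $\Theta_4$ and $\partial_\varrho\Theta_4$ are $O(\tilde s^4)$.

The calculation of (13) applies to the frozen flow, without the terms in $\beta$ and $\lambda$. Since $H$ increases along the section, it gives $\Theta_3=0$ and $\Theta_1\le0$.

At $\varrho=0$, the exponent $\Theta$ is half the trace times the period of the linearised rotation. Hence $\Theta_1(0)=0$ and $\Theta_4(0,\tilde S)\le-c\tilde s^4+O(|\tilde S_{uv}|)$. Altogether
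$$
\Theta\le-c\tilde s^4+O(\varrho\tilde s^4+|\tilde S_{uv}|)\le-\tfrac c2\tilde s^4
$$
if $\eta$ is small. For $0\le\vartheta\le2\pi$ put
$$
\mathcal D=\varrho_0\exp\big(\vartheta\,\Theta(\varrho_0,\tilde S)/2\pi\big),
$$
where $\varrho_0$ is the radius at which the orbit last met the section. This function is continuous across the section. It equals $\varrho$ times a smooth positive function of $(\varrho,\vartheta,\tilde S)$, so it is Lipschitz. Its logarithmic derivative along the flow is $\dot\vartheta\,\Theta/2\pi$, as required.

When $\tilde s$ is bounded below, the Jacobians $\mathcal J$ form a compact family of stable matrices by (16). There we use the norm of $y-y_\mu$ defined by the solution of $\mathcal J^{\mathsf T}\mathcal B+\mathcal B\mathcal J=-\mathrm{Id}$, and reduce $\eta$ if necessary. A partition of unity in $\tilde s^2$ joins the two constructions. It preserves the differential inequality because $\mu$ is frozen. ∎

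### B. Proof of Theorem 1

Here $\theta<1/2$. We choose a small $\varepsilon$, then a large $z_1$, and finally a small $\beta$. Put $t_1=\lfloor z_1\beta^{-3/2}\rfloor$.

*Step 1: approach to equilibrium.* Up to time $2t_1$ we have $s^2=O(\beta^{1/2})$. While $H\le H(m_0)+1$, Lemma 3 gives $S_{uv}=O(\beta)$, and (10) gives $S_{uu}\gtrsim\beta^2t$. In this step the $O$-constants may depend on $\varepsilon$ and $z_1$.

Divide time into blocks. A block is one period if it starts with $H(m_t)\ge\varepsilon$, and one step otherwise. By Lemma 4, a period starting at $t$ changes $\mathcal H$ by at most
$$
-c(\varepsilon)\beta^2t+O(\beta^{3/4}).
$$
There are $O(\beta^{-1/2})$ periods, so their errors add up to $o(1)$. Thus $H$ rises by at most $o(1)$ in any run of consecutive periods.

In the initial run the negative terms add up to a decrease of order $c(\varepsilon)\beta^3t^2$. That run therefore ends by a time $t_0=z_0\beta^{-3/2}$, where $z_0$ depends on $\varepsilon$ but not on $z_1$. It follows that $H(m_t)\le2\varepsilon$ and $|x_t-x^*|\lesssim\sqrt\varepsilon$ for $t_0\le t\le t_1$.

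*Step 2: the covariance remains admissible.* Let $t\ge t_1$, and suppose that $|x_\tau-x^*|\lesssim\sqrt\varepsilon$ for $t_0\le\tau<t$. All earlier states then lie in a compact part of the interior determined by $x_0$. By (10), both eigenvalues of $S_t$ are $\asymp\beta^2\min(t,1/\lambda)$. This fixes $c_0$, and shows that $s_t^4\gtrsim z_1^2\beta$. Lemma 3 gives
$$
|S_{uv}(t)|\lesssim(1+z_0^2)\beta+\beta s_t^2+\sqrt\varepsilon\,s_t^2\min(1,s_t^2).
$$
Dividing by $s_t^4/\ell_t^2\asymp s_t^2\min(1,s_t^2)$, we find
$$
\frac{|\tilde S_{uv}|}{\tilde s^4}\lesssim\frac{1+z_0^2}{z_1^2}+\beta^{1/2}+\sqrt\varepsilon .
$$
With our order of choices the left side is below $\eta$.

*Step 3: the mean remains close.* Equation (10) gives $\mu_{t+1}-\mu_t=O(\beta^2/\ell_t^2)$. Also $\lambda\ell_t^2\lesssim\beta^2$. By Lemma 2(c), the point $y_{t+1}$ is therefore within $O(\beta^2/\ell_t^2)$ of the image of $y_t$ under the frozen flow for time $\beta/\ell_t$. For $\mathcal D_t=\mathcal D(y_t,\mu_t)$, Lemma 6 yields
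$$
\mathcal D_{t+1}\le\Big(1-\frac{c\beta\tilde s_t^4}{\ell_t}\Big)\mathcal D_t+O\Big(\frac{\beta^2}{\ell_t^2}\Big),\qquad |x_t-x^*|\lesssim\mathcal D_t+\frac\beta{\ell_t}. \tag{18}
$$
The ratio of the error to the contraction rate is of order $\beta/(\ell_t\tilde s_t^4)\lesssim\beta+z_1^{-2}$, which we make smaller than $\sqrt\varepsilon$. Since $\mathcal D_{t_1}\lesssim\sqrt\varepsilon$, this bound is preserved with the same constant. Steps 2 and 3 thus close an induction, and (17) and (18) hold for all $t\ge t_1$.

*Step 4: the rate.* If $\lambda=0$, then eventually $\tilde s_t\asymp1$ and $\beta/\ell_t\asymp t^{-1/2}$. So $\mathcal D_{t+1}\le(1-ct^{-1/2})\mathcal D_t+O(1/t)$, which implies $\mathcal D_t=O(t^{-1/2})$.

If $0<\lambda\le\lambda_0\beta^2$, then eventually $\tilde s_t\asymp1$ and $\beta/\ell_t\asymp\sqrt\lambda$. Hence $\limsup\mathcal D_t\lesssim\sqrt\lambda$. The second part of (18) completes the proof. ∎

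## VI. THE OSCILLATING PHASE

In this section rule I applies and $\theta>1/2$.

### A. Large cycles

Let $\lambda=0$. Far from equilibrium we use the energy
$$
E_t=K_1\Phi_t-\sigma\bar a_t-\alpha\bar b_t=H_0(m_t)+O(\ell_t),
$$
where
$$
H_0(a,b)=K_1\max(0,a,b)-\sigma a-\alpha b\asymp|(a,b)| .
$$
The level sets of $H_0$ are triangles. Since $\gamma Q=\alpha x_C-\sigma x_D$, Eq. (11) gives
$$
E_{t+1}-E_t=\beta\,\big(W(P)-K_1\big)(\sigma x_D-\alpha x_C)+K_1e_t. \tag{19}
$$
The mean obeys
$$
\bar a_{t+1}-\bar a_t=\beta(\alpha-Wx_D),\qquad \bar b_{t+1}-\bar b_t=\beta(Wx_C-\sigma). \tag{20}
$$

Put $M(P)=K(P)-K_1P$. This polynomial vanishes at $0$ and $1$, and $M''\le-2r/N$ because $N\ge3$. For $z\ge0$ and a standard Gaussian variable $G$, define
$$
p_z(y)=\mathbb E\varphi(y+\sqrt z\,G),\qquad J(z)=\int M(p_z)\,dy,\qquad I(z)=\int V(p_z)\,dy .
$$
The heat equation gives $J'=-\frac12\int M''(p_z)\,p_z'^2\,dy$, and likewise for $I'$.

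The density $p_z'$ has variance $\asymp1+z$ and maximum $O((1+z)^{-1/2})$. Hence $\int p_z'^2\asymp(1+z)^{-1/2}$ and $\int p_z(1-p_z)\asymp(1+z)^{1/2}$. Consequently
$$
J'(z)\asymp(1+z)^{-1/2},\qquad |I'(z)|\lesssim(1+z)^{-1/2},\qquad I(z)\asymp(1+z)^{1/2}. \tag{21}
$$

Call $t$ a *section time* if $m_t$ has just crossed the half-line $a=b<0$ into $a\ge b$.

**Lemma 7.** *Let $t$ be a section time with $h:=E_t\ge\ell\log^2(\ell/\beta)$, where $\ell=\ell_t$. For small $\beta$ there is a next section time $t'$, and $t'-t\asymp h/\beta$. In between,*
$$
E_\tau=h+O(\ell),\qquad \sum_{t\le\tau<t'}\nu(x_\tau)\lesssim\ell/\beta,\qquad \min_jx_{j,\tau}=O(\beta/h),
$$
*and $x_\tau$ passes within $O(\beta/h)$ of L, C and D in this order. With $S=S_t$, and for some $0\le S_0\lesssim\beta\ell$,*
$$
\begin{aligned}
E_{t'}-E_t&\ge J(S_{bb})-J(S_{aa})-O(\beta),\\
S_{aa}(t')-S_{aa}&=\beta I(S_{bb})/\sigma+S_0+O(\beta^2),\\
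S_{bb}(t')-S_{bb}&=\beta I(S_{aa})/\alpha+S_0+O(\beta^2).
\end{aligned} \tag{22}
$$

*Proof.* We argue as long as $h/2\le H_0(m_\tau)\le2h$ and $\ell_\tau\le2\ell$, and check at the end that these bounds cannot fail.

Call a quantity *negligible* if it is $O((\beta/h)^j)$ for every fixed $j$. The hypothesis on $h$ makes $e^{-ch/\ell}$ negligible. By Lemma 2(a), an action whose mean score lies a distance $y$ below the largest has frequency $O(e^{-cy/\ell})$. So the action with the smallest of the scores $\bar a,\bar b,0$ always has negligible frequency.

The half-lines $a=b<0$, $b=0<a$ and $a=0<b$ separate the regions in which D, L and C have the smallest score. Near these half-lines the population plays L, C and D respectively, up to negligible frequencies. By (20) the velocities there are $(\alpha,-\sigma)$, $(\alpha,K_1-\sigma)$ and $(\alpha-K_1,-\sigma)$. Each half-line can therefore be crossed only in the forward direction.

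*First leg: from L to C.* Here $x_D$ is negligible. Up to negligible terms, $\bar a$ advances by $\beta\alpha$ per step and the $a$-component receives no new variance. Hence $\bar a$ moves from below $-ch$ to above $ch$ in $\asymp h/\beta$ steps. To the same accuracy,
$$
x_{C,\tau}=\hat p\big(\bar a_t+\beta\alpha(\tau-t)\big),\qquad \hat p(y)=\mathbb E\varphi(y+\delta_t^a).
$$
Let $\Pi$ be a fixed polynomial vanishing at $0$ and $1$. Since $\hat p$ is monotone, $\Pi\circ\hat p$ has bounded variation. Its tails beyond $\pm ch$ are negligible, and Lemma 2(b) gives $\int|\hat p-p_{S_{aa}}|=O(\beta)$. Comparing the Riemann sum with the integral, we obtain
$$
\beta\alpha\sum_{\text{leg}}\Pi(x_{C,\tau})=\int\Pi(p_{S_{aa}})\,dy+O(\beta).
$$
We apply this to three polynomials.

- For $\Pi=M$, the first term of (19) sums to $-J(S_{aa})+O(\beta)$.
- For $\Pi=V$, the variance $S_{bb}$ gains $\beta I(S_{aa})/\alpha+O(\beta^2)$.
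- For $\Pi(P)=P(1-P)$, we get $\sum\nu\lesssim\ell/\beta$.

*Second leg: from C to D.* Here $x_L$ is negligible, and so is $W(P)-K_1$. Up to negligible terms, $\bar u$ falls by $\beta(1-r/N)$ per step, the $u$-component receives no new variance, and $x_C=\mathbb E\varphi(u)$. The same Riemann sum gives a duration $\asymp h/\beta$ and $\sum\nu\lesssim\ell/\beta$. When $k=N-1$, the increments of $a$ and $b$ differ by a constant. So $S_{aa}$ and $S_{bb}$ gain the same amount $S_0\lesssim\beta\ell$, up to a negligible error.

*Third leg: from D to L.* This is the first leg with $a$ and $b$ exchanged, and with $\bar b$ falling by $\beta\sigma$ per step. By now $S_{bb}$ has changed by $O(\beta\ell)$, which alters $I$ and $J$ by $O(\beta)$ according to (21). The first term of (19) therefore sums to $J(S_{bb})+O(\beta)$, and $S_{aa}$ gains $\beta I(S_{bb})/\sigma+O(\beta^2)$.

The bound $\sum\nu\lesssim\ell/\beta$ also holds for incomplete legs. By (10), (11) and (19), $E$ changes by $O(\ell)$ and $S$ by $O(\beta\ell)$. Since $\ell=o(h)$, the provisional bounds cannot fail. Adding the three legs and using $e_\tau\ge0$ gives (22). ∎

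### B. Proof of Theorem 2

*Step 1: escape from the interior.* Let $h_0=H(m_0)>0$. Apply Lemma 4 to successive periods, with $h_1=h_0/2$ and $h_2=\Lambda^3$. Put $n_0=\lceil\beta^{-1/2}\Lambda^{5/4}\rceil$.

After $n\le n_0+2$ periods we have $S_{uu}\asymp s^2\asymp\beta n$, and Lemma 3 gives $|S_{uv}|\le\beta\Lambda^{O(1)}$. The errors in (13) are at most $\beta^{3/4}\Lambda^{O(1)}$ each, so they add up to $o(1)$. Hence
$$
c\beta n^2-o(1)\le H-h_0\le O(\beta n^2)+o(1).
$$
In particular $H$ stays in $[h_1,h_2]$, and $H\asymp\Lambda^{5/2}$ at $n=n_0$.

A section time occurs during the next two periods. At that time
$$
S_{bb}-S_{aa}=(2\theta-1)S_{uu}-2S_{uv}\gtrsim s^2 .
$$
So, for any sufficiently small constant $\eta>0$,
$$
s^2\ge\beta^{1/2},\qquad S_{bb}\ge(1+\eta)S_{aa},\qquad E\ge\ell\log^2(\ell/\beta). \tag{23}
$$

*Step 2: the inequalities (23) persist.* We pass from one section time to the next with Lemma 7. The first inequality persists because $S$ increases. It implies $s^2/\ell\ge\beta^{1/2}\ell/2$.

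For the second, suppose first that $S_{bb}\ge(1+2\eta)S_{aa}$. Then $S_{bb}-(1+\eta)S_{aa}\gtrsim\eta s^2$, which exceeds the possible change $O(\beta\ell)$.

Otherwise (21) gives $I(S_{aa})\asymp\ell$ and $I(S_{bb})=I(S_{aa})+O(\eta\ell)$. By (22), the quantity $S_{bb}-(1+\eta)S_{aa}$ then changes by
$$
\beta I(S_{aa})\Big(\frac1\alpha-\frac1\sigma\Big)+O(\eta\beta\ell+\beta^2).
$$
This is positive for small $\eta$ and $\beta$, because $\alpha<\sigma$. We now fix $\eta$.

For the third inequality, (21) and (22) give
$$
E_{t'}-E_t\gtrsim s^2/\ell\gtrsim\beta^{1/2}\ell. \tag{24}
$$
Meanwhile $\ell$ grows by $O(\beta)$. So $\ell\log^2(\ell/\beta)$ grows by $O(\beta\log^2(\ell/\beta))=o(\beta^{1/2}\ell)$. Thus (23) holds at all later section times.

*Step 3: growth rates.* Now fix $\beta$, and let constants depend on it. By (21) and (22), $\ell^2$ grows by $\asymp\ell$ in each cycle, so $\ell\asymp n$ in cycle $n$. By (24) and Lemma 7, $E$ also grows by $\asymp\ell$ per cycle, so $E\asymp n^2$. Cycle $n$ lasts $\asymp n^2$ steps, and hence $t\asymp n^3$. This gives $|m_t|\asymp t^{2/3}$ and $s_t\asymp t^{1/3}$. The approach to the boundary and to its vertices follows from Lemma 7.

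*Step 4: time averages.* In cycle $n$ we have $\sum\nu\lesssim n$, so the time average of $\nu(x_t)$ tends to zero. Also $Wx_j=K_1x_j+O(\nu)$ for $j=C,D$. As in Volterra's averaging argument, we sum (20) and use $m_t/t\to0$. The averages of $x_C$ and $x_D$ tend to $\sigma/K_1$ and $\alpha/K_1$, which is (7). ∎

### C. Memory loss: proof of Theorem 3

Put $\varsigma=\beta^2/\lambda$, so that $\beta^{1/2}\ll\varsigma\ll\beta^{1/3}$. At all times $s^2\lesssim\varsigma$, and $|S_{uv}|\lesssim\beta+\varsigma^2$ by Lemma 3. The error in (13) is thus $O(\mathcal E)$, where
$$
\mathcal E=\varsigma^{3/2}+\beta/\varsigma=o(\beta^{1/2}).
$$
Take $h_1=H(m_0)/2$ and any fixed $h_2>H(m_0)+2$. Consider a run of consecutive periods starting in $[h_1,h_2]$. After $n$ periods Lemma 4 gives $S_{uu}\gtrsim\min(\beta n,\varsigma)$. The next period therefore raises $\mathcal H$ by at least
$$
c\min(\beta n,\varsigma)-O(\mathcal E).
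$$
Since $\mathcal E\ll\varsigma$, this exceeds $\mathcal E$ after $O(\mathcal E/\beta)$ periods. The total loss before then is $O(\mathcal E^2/\beta)=o(1)$.

So $H$ never falls more than $o(1)$ below its value at the start of the run. A run that starts a fixed distance above $h_1$ must leave the interval through $h_2$. Apply this at time zero, and again whenever $H$ returns to the level $h_2-1$. We obtain $H(m_t)\ge h_2-2$ for all large $t$. Since $x_t=X(m_t)+O(\varsigma)$, a sufficiently large $h_2$ gives $\min_jx_{j,t}<\varepsilon$.

We may assume that $\varepsilon<\min_jx_j^*$. Suppose that $x_t$ converged to a point $x^\beta$, for a sequence of values $\beta\to0$. Then $m_t\to(\beta/\lambda)\bar\xi(x^\beta)$, and
$$
x^\beta=X\big((\beta/\lambda)\bar\xi(x^\beta)\big)+O(\varsigma).
$$
As $\beta/\lambda\to\infty$, every limit point of $x^\beta$ puts weight only on best replies to itself. It must equal $x^*$, which contradicts $\min_jx_j^\beta\le\varepsilon$. The statement about deterministic learning is Proposition 1(b). ∎

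## VII. PUBLIC GOOD GAMES ON NETWORKS

Equation (2) is the limit of finite systems on arbitrary networks of large degree. Place the players on a finite graph. In each round let each player independently draw $N-1$ distinct neighbours at random and evaluate (1) against their moves. Let $\hat x_t$ be the average mixed strategy.

**Proposition 2.** *Fix the game, the learning parameters with $\Omega<\infty$, the start $x_0$ and a time $t$. If every degree is at least $d\ge N-1$, then $\mathbb E|\hat x_t-x_t|=O(d^{-1/2})$. The constant may depend on the fixed quantities but not on the graph.*

*Proof.* Attach to each vertex an independent copy of (2), with moves drawn from its own mixed strategy. We couple each player to her copy round by round. Let $e$ be the largest probability that a player's history has already departed from that of her copy.

Players who have not departed can be given the same move as their copies. The frequencies of moves in any neighbourhood then differ from the limiting ones by $O(e+d^{-1/2})$ in mean. Sampling without replacement adds $O(1/d)$ in total variation. So each player's next sample can be coupled to that of her copy, except with probability $O(e+d^{-1/2})$.

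These couplings are made conditionally independently, which keeps the copies independent. Induction over the $\Omega t$ rounds gives $e=O(d^{-1/2})$. The average strategy of the copies is within $O(d^{-1/2})$ of $x_t$ in mean, and the claim follows. ∎

## VIII. CONCLUSION AND OUTLOOK

Demographic noise disappears from an evolving population as its size grows. The noise of learning does not, because each player's error comes from her own limited experience and is stored in her scores. In the optional public good game this stored noise breaks the conservation law of the replicator dynamics. For slow learners with long memory it produces convergence to equilibrium when $r>1+2\sigma$ and, under rule I, oscillations of the whole population when $r<1+2\sigma$. The effect needs groups of at least three: for $N=2$ under rule I the function $W$ is constant, and both $\rho$ and $M$ vanish.

The results have definite limits. The admissible learning rates depend on the parameters and on the starting point, and we have not estimated them. The population is taken to be infinite before time tends to infinity, so the theorems do not describe the ultimate fate of a finite group. The critical line $r=1+2\sigma$ is not covered. Under rule II with $2<r<1+2\sigma$, Lemma 4 gives an outward drift in the interior, but the slow passage near the loner vertex requires a different analysis.

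The threshold involves only the multiplication factor and the loner's payoff, both of which an experimenter controls. Long experiments with random rematching and private feedback, run on either side of it, could test whether this mechanism operates among human players.
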